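# Exact local sampling for the Ising model at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an exact sample of the Ising model on a square with $N$ vertices can be read without being written down. At and above the critical temperature, after a preprocessing of length $\exp(O(\sqrt{\log N}))$, any $k$ adaptively chosen spins of one exact sample cost $O(k\log(2N/k))$ operations. The constants depend neither on the temperature nor on a constant external field. At each fixed lower temperature a spin costs polylogarithmic time. The main tool is a family of positive quadrature rules with $N^{o(1)}$ nodes, which replace the sum over all configurations of a block.

## 1. Introduction

Let $G_L$ be the square lattice with $N=L^2$ vertices, and let $\pi_\beta$ be the Ising measure on it. Ullrich [Ul] combined coupling from the past with planar duality to sample exactly from $\pi_\beta$. The expected time is $c_\beta N(\log N)^2$ for $\beta\ne\beta_c=\log(1+\sqrt2)$ and $16N^C\log N$ for $\beta=\beta_c$.

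A sampler that prints every spin needs time $N$. To get below this bound we ask for an *exact local sampler*. This is an algorithm whose random numbers determine a configuration $\sigma$ with exactly the desired law, and which answers each query $v$ with $\sigma_v$. Queries may depend on earlier answers, but $\sigma$ does not depend on the queries. Our main result is the following.

**Theorem 13.** *Let $N=L^2\ge9$. For every $\beta\ge0$ there is an exact local sampler for $\pi_\beta$ that answers any $1\le k\le N$ queries in expected time, preprocessing included, at most*

- $e^{C\sqrt{\log N}}+C\,k\log(2N/k)$ *for $\beta\le\beta_c$,*
- $c_\beta\,k\,(\log N)^C$ *for $\beta>\beta_c$.*

*Here $C$ is an absolute constant. Moreover:*

*(a) For every $\beta$, the first bound holds for queries to the edges of an exact random cluster state, and a complete Ising configuration takes expected time at most $CN$.*

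*(b) For $\beta\le\beta_c$, the first bound holds with any constant external field and free, plus or minus boundary condition. With an arbitrary site-dependent field, a complete exact sample takes expected time at most $Ne^{C\sqrt{\log N}}$.*

Thus $N^{o(1)}$ arbitrarily placed spins of the critical model can be sampled exactly in time $N^{o(1)}$. The preprocessing serves any number of independent samples. So for $\beta\le\beta_c$, the mean of a function $f$ of $k$ spins can be estimated without bias, with root mean square error $\varepsilon$, in expected time
$$e^{C\sqrt{\log N}}+C\lceil\varepsilon^{-2}\operatorname{Var}f\rceil\,k\log(2N/k),$$
apart from the evaluations of $f$. Time is counted in arithmetic operations (Section 2). The constants are very large, and we make no claim of practical efficiency.

Determinant methods sample planar Ising models without field in $O(N^{3/2})$ operations, or somewhat fewer with fast matrix multiplication [Wi, TM]. For general graphs see the recent approximate sampler [FGZ]. Under strong spatial mixing there are exact samplers with linear running time [FGY], and exact local samplers with constant cost per spin [AJ]; see also [LWY, CI], and [BRY] for local access in general. For fixed $\beta<\beta_c$ the sampler of [AJ] is faster per spin than ours. However, these local samplers rely on a decay of correlations that fails at $\beta_c$, where we know of no earlier sublinear bound.

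Our multiscale scheme is inspired by entanglement and tensor network renormalization [Vi, EV, SMX]. Pruning a positive quadrature by low rank approximation and Carathéodory's theorem is the recombination method of [LL, HOL], and the determinant argument in Lemma 7 is in the spirit of [GT]. Duality is used as in [Ul]. The alias method and the squeeze step in rejection sampling are classical [De].

## 2. The Ising model

For a finite set $V\subset\mathbb Z^2$, $\beta\ge0$ and a field $h\in\mathbb R^V$, the Ising measure on $\{-1,1\}^V$ is
$$\pi(\sigma)\;\propto\;\prod_{\{u,v\}}e^{\beta\,\mathbf 1(\sigma_u=\sigma_v)}\prod_{v\in V}e^{h_v\mathbf 1(\sigma_v=1)},$$
where the first product runs over the nearest neighbor edges in $V$. For $V=\{1,\dots,L\}^2$ and $h=0$ this is $\pi_\beta$. We call the model *homogeneous* if $V=\{1,\dots,L\}^2$ and $h_v$ depends only on the degree of $v$. This covers constant fields with free, plus or minus boundary condition.

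For $R\subseteq V$ let $H_R(\sigma)$ be the product of the factors that involve a vertex of $R$. Given the other spins, the law of $\sigma_R$ is proportional to $H_R$. In particular, conditioning on some spins gives an Ising measure on the remaining vertices, with the same $\beta$ and another field. The measure $\pi$ satisfies the lattice condition
$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y),$$
and so do its marginals [KR]. We also need the following inequality of Ding, Song and Sun.

**Theorem 1** ([DSS, Corollary 1.3]). *For an Ising model with nonnegative couplings on any finite graph and with any field, the covariance of $\sigma_u$ and $\sigma_v$ is at most the mean of $\sigma_u\sigma_v$ at zero field.*

One unit of time pays for an arithmetic operation or a comparison of real numbers, an operation or memory access with a word of $O(\log N)$ bits, or a uniform random word or number in $[0,1]$. The numbers $e^\beta$ and $e^{h_v}$ are given. Arrays are initialized lazily.

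Distances and diameters refer to the maximum norm. We write $x=e^{\pm\varepsilon}$ for $e^{-\varepsilon}\le x\le e^\varepsilon$, and $\pi(f\mid\cdot)$ for a conditional expectation. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants, which may change from line to line.

## 3. The random cluster model

The random cluster (RC) measure on a finite graph gives a set $\omega$ of open edges a weight $(p/(1-p))^{|\omega|}\,2^{\#\text{clusters}}$, where $p=1-e^{-\beta}$. Giving the clusters independent uniform spins yields the Ising measure without field. Conversely, $\omega$ is obtained from $\sigma$ by opening each edge with equal spins independently with probability $p$. In particular, the mean of $\sigma_u\sigma_v$ is the probability that $u$ and $v$ are connected. The RC measure is positively associated, and it increases stochastically when we raise $p$, add edges or wire vertices together. See [Gr] for these facts.

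**Theorem 2** ([DHN, Theorem 1]). *At $\beta_c$, the probability of an open crossing of a rectangle of bounded aspect ratio is bounded away from $0$ and $1$, uniformly in the size and the boundary condition.*

**Theorem 3** ([Al, BDC], in the form [BS, (3)]). *For $\beta<\beta_c$ there are $c,c'>0$ with the following property. In any square box with any boundary condition, two vertices at distance $t$ are joined by an open path inside the box with probability at most $c'e^{-ct}$.*

The dual graph $G_L^*$ consists of $G_{L-1}$ and an outer vertex $v^*$, which is joined to each $v$ by $4-\deg v$ edges. A dual edge is open in $\omega^*$ if and only if the edge that it crosses is closed in $\omega$.

**Proposition 4** ([Ul, Sections 4 and 5]). *Let $\beta>\beta_c$ and $\beta^*=\log\coth(\beta/2)$, so that $\beta^*<\beta_c$. Then $\omega$ is an RC state on $G_L$ at $\beta$ if and only if $\omega^*$ is an RC state on $G_L^*$ at $\beta^*$. The latter can be generated as above from an Ising configuration on $G_{L-1}$ at $\beta^*$ with plus boundary condition, extended by spin $1$ at $v^*$.*

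## 4. The rank of an annulus

In this section $\nu$ is an Ising measure on a finite set $U\subset\mathbb Z^2$, with $\beta\le\beta_c$ and an arbitrary field. For disjoint $A,B\subseteq U$ write $\nu(x,y)=\nu(\sigma_A=x,\sigma_B=y)$ and
$$\kappa(x,y)=\frac{\nu(x,y)}{\nu(\sigma_A=x)\,\nu(\sigma_B=y)}.$$

**Proposition 5.** *Let $A$ lie in a square box $\Lambda$ of side $n$, and let $B$ have distance at least $a$ from $\Lambda$, where $1\le a\le n$. Then $\kappa=e^{\pm Cn/a}$.*

*Proof.* We may assume that $A$ and $B$ are nonempty. Write $+$ and $-$ for the constant configurations, and put
$$g(x,y)=\log\frac{\nu(x,y)\,\nu(-,-)}{\nu(x,-)\,\nu(-,y)},\qquad g^*=g(+,+).$$
By the lattice condition $g$ increases in both arguments, so $0\le g\le g^*$. Hence
$$\nu(x,y)\,\nu(x',y')=e^{\pm2g^*}\nu(x,y')\,\nu(x',y).$$
Summing over $x'$ and $y'$ gives $\kappa=e^{\pm2g^*}$.

Contract $A$ to a vertex $u$ and $B$ to a vertex $v$. In the resulting Ising model, the law of $(\sigma_u,\sigma_v)$ is proportional to $\exp(g^*\sigma_u\sigma_v/4+t\sigma_u+t'\sigma_v)$ for some $t,t'$. By changing the field at $u$ and $v$ we make $t=t'=0$. The covariance is then $\tanh(g^*/4)$.

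By Theorem 1 and monotonicity, $\tanh(g^*/4)$ is at most the probability that an open path crosses the full annulus of width $a$ around $\Lambda$, in the critical RC model with wired boundary. A dual circuit prevents such a path. One can be assembled from dual crossings of $O(n/a)$ overlapping rectangles with both sides of order $a$. By Theorem 2 and positive association, it exists with probability at least $e^{-Cn/a}$. (If $a$ is bounded, close the $4n$ edges that leave $\Lambda$.) Therefore
$$e^{-Cn/a}\le1-\tanh(g^*/4)\le2e^{-g^*/2},$$
and so $g^*=O(n/a)$. ∎

We now cut an annulus into many thin ones, and use the classical fact that a product of many Hilbert–Schmidt operators has rapidly decaying singular values. From now on $b=100$.

**Proposition 6.** *Let $\Lambda$ be a square box of side $b\ell$ with $\ell\ge1$. Let $A=U\cap\Lambda$, and let $B$ have distance at least $\ell$ from $\Lambda$. For $0<\delta\le1/2$, the matrix $\kappa$ is entrywise within $\delta$ of a matrix of rank at most $\exp(C\sqrt{\log(1/\delta)})$.*

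*Proof.* Put $m=4+\lceil\sqrt{\log(1/\delta)}\rceil$. The row $\kappa(x,\cdot)$ depends only on the spins of $x$ on the boundary of $\Lambda$. So $\kappa$ has rank at most $2^{4b\ell}$, which suffices if $\ell<m$.

Otherwise let $a=\lfloor\ell/m\rfloor$. Put $X_0=\sigma_A$ and $X_m=\sigma_B$. For $0<i<m$ let $X_i$ consist of the spins at distance exactly $ia$ from $\Lambda$. Then $X_0,\dots,X_m$ is a Markov chain. Let $\kappa_i$ be the density of $(X_{i-1},X_i)$ with respect to the product of its marginals. By Proposition 5 we have $\kappa_i\le M:=e^{C_1m}$, with an absolute constant $C_1\ge1$.

Let $T_i$ be the operator with kernel $\kappa_i$ between the $L^2$ spaces of these marginals. Then
$$\kappa(x,y)=\bigl\langle\kappa_1(x,\cdot),\;T_2\cdots T_{m-1}\,\kappa_m(\cdot,y)\bigr\rangle .$$
The Hilbert–Schmidt norm of $T_i$ is at most $M$, so at most $M^4$ of its singular values exceed $1/M$. Thus $T_i=F_i+R_i$ with $\operatorname{rank}F_i\le M^4$ and $\|R_i\|\le1/M$.

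By telescoping, $T_2\cdots T_{m-1}-R_2\cdots R_{m-1}$ has rank at most $mM^4=e^{O(m)}$. Using this operator in place of $T_2\cdots T_{m-1}$ changes $\kappa(x,y)$ by at most
$$M^2M^{-(m-2)}\le e^{-m(m-4)}\le\delta.\qquad∎$$

## 5. Quadrature rules

The matrices that we can compute are only close to matrices of low rank. The next lemma prunes a quadrature without multiplying this error by the rank. This matters because it will be applied on about $\log N$ successive scales.

**Lemma 7.** *Let $0<\delta\le1/2$ and $M,r\ge1$. Let $K$ be a given $n\times n'$ matrix with entries in $[-M,M]$, which is entrywise within $\delta$ of an unknown matrix of rank at most $r$. Put $s=\lceil r\log_2(M/\delta)\rceil$. Given a probability row vector $p$, one can find a probability vector $x$ with $\|xK-pK\|_\infty\le\delta$ and at most $Cs^3\log(2n')$ nonzero entries, in expected time polynomial in $n,n',s$.*

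*Proof.* Run Gaussian elimination on $K$ as long as the Schur complement has an entry of modulus greater than $2s\delta$, and use such an entry as the pivot. After $s$ pivots we would have an $s\times s$ minor of modulus greater than $(2s\delta)^s$. But the first $r$ singular values of this submatrix are at most $sM$, and the others are at most $s\delta$. So the minor is at most $(s\delta)^s(M/\delta)^r\le(2s\delta)^s$. Hence the elimination stops earlier. It yields $K=K_1+K_2$, where $\operatorname{rank}K_1<s$ and the entries of $K_2$ are bounded by $2s\delta$.

Start with $y=p$. While $y$ has more than $s$ nonzero entries, find $z\ne0$ supported on them with $zK_1=0$ and $\sum_iz_i=0$. Move $y$ to one of the two ends of the segment $\{y+tz:\ y+tz\ge0\}$, choosing the probabilities so that the mean displacement is zero. Each move shrinks the support. The final probability vector $y$ has at most $s$ nonzero entries, and it satisfies $yK_1=pK_1$ and $\mathbb Ey=p$.

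Let $x$ be the average of $\lceil8s^2\log(4n')\rceil$ independent copies of $y$. By Hoeffding's inequality, $\|xK_2-pK_2\|_\infty\le\delta$ with probability at least $1/2$. We test this and repeat if necessary. ∎

In the rest of this section and in Section 6, $\pi$ is an Ising measure on $V=\{1,\dots,L\}^2$, $L\ge2$, with $\beta\le\beta_c$ and any field.

The *squares of level $j$* are the nonempty sets $V\cap b^j(z+(0,1]^2)$ with $z\in\mathbb Z^2$. Here $0\le j\le J:=\lceil\log_bL\rceil$. There are at most $4^{-j}N$ of them. Two squares of one level are *neighbors* if their indices $z$ have distance one. We write $Q^+$ for the union of $Q$ and its neighbors. The *color* of a square is $z\bmod4$, so there are 16 colors. The *standard order* lists squares by color and breaks ties lexicographically. When level $j$ is under discussion, we call the squares of level $j-1$ *cells*.

A *context* of $Q$ is a union $E$ of neighbors of $Q$, together with a configuration $\alpha$ on $E$. An *$\varepsilon$-rule* for this context is a function $w:\{-1,1\}^Q\to[0,\infty)$ such that
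$$\pi\bigl(w(\sigma_Q)\bigm|\sigma_E=\alpha,\ \sigma_{V\setminus Q^+}=\tau\bigr)=e^{\pm\varepsilon}\qquad\text{for all }\tau.\tag{1}$$
The configurations with $w>0$ are its *nodes*. We assign one rule to each context. Unless we construct another one, it is the trivial rule $w\equiv1$.

A *schedule* $S=(Q_1,\dots,Q_m)$ is a sequence of disjoint squares. We use the same letter for their union. Let $F\subseteq V\setminus S$ be such that each set
$$E_i=Q_i^+\cap(F\cup Q_1\cup\dots\cup Q_{i-1})$$
is a union of neighbors of $Q_i$. Put
$$W_{S|F}(\sigma)=\prod_{i=1}^m w_i(\sigma_{Q_i}),\qquad W_S=W_{S|\emptyset},$$
where $w_i$ is the rule of $Q_i$ for the context $(E_i,\sigma_{E_i})$.

**Lemma 8.** *If all rules involved are $\varepsilon$-rules, then $\pi(W_{S|F}\mid\sigma_F)=e^{\pm m\varepsilon}$.*

*Proof.* Condition on the spins in $F\cup Q_1\cup\dots\cup Q_{m-1}$. This fixes the first $m-1$ factors. Inside $Q_m^+$ it fixes exactly the context of $Q_m$. Averaging (1) over $\tau$ shows that the last factor has conditional mean $e^{\pm\varepsilon}$. Now use induction. ∎

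Consider a schedule of a single level. A *chain* is a subsequence in which consecutive members are neighbors. The *depth* of the schedule is the largest number of squares in a chain. A schedule in standard order has depth at most 16, and depth is subadditive under concatenation.

Let $S'$ arise from $S$ by replacing each square by its cells in standard order. Then
$$\operatorname{depth}(S')\le64\qquad\text{for every }S.\tag{2}$$
Indeed, a chain of 65 cells meets at most four squares of $S$, because $b\ge65$. It passes through each of them in a single stretch, which has at most 16 cells. This is impossible.

We call a context of $Q$ *needed* if it is the context of $Q$ in a single-level schedule $(S,Q)$ of depth at most 96, for some $\sigma$ with $W_S(\sigma)>0$. The needed contexts and their rules are produced together, by induction on the length of $S$.

**Proposition 9.** *Let $\varepsilon=cN^{-2}$ with an absolute constant $0<c\le1$. There is $\chi\le e^{C\sqrt{\log N}}$ for which one can construct $\varepsilon$-rules with at most $\chi$ nodes for all needed contexts. They satisfy*
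$$W_S(\sigma)>0\ \Longrightarrow\ W_{S'}(\sigma)>0\tag{3}$$
*for all schedules $S$ of a single level $j\ge1$ and depth at most 96. The expected time is $e^{O(\sqrt{\log N})}$ for a homogeneous model, and $Ne^{O(\sqrt{\log N})}$ in general.*

*Proof.* On level $j$ we construct $\varepsilon_j$-rules, where $\varepsilon_j=C_2^{\,j-J}\varepsilon$ and $C_2$ is a large absolute constant. Note that $\log(1/\varepsilon_j)=O(\log N)$. On level 0 we keep the trivial rule, which has two nodes.

Let $j\ge1$, and let $(E,\alpha)$ be a needed context of $Q$, arising from $(S,Q)$. Let $\Phi$ and $\Gamma$ be the first and the second layer of cells around $Q$, without the cells in $E$, each in standard order. Put
$$W_1=W_{Q'|E},\qquad W_2=W_{\Gamma|E\cup Q},\qquad W_3=W_{\Phi|E\cup Q\cup\Gamma},$$
always with $\sigma_E=\alpha$. By (2), the schedule $(S',Q',\Gamma,\Phi)$ has depth at most $64+16+16=96$. Also, (3) already holds for the shorter schedule $S$. So if we list the configurations with $W_1W_2W_3>0$ cell by cell, we meet only needed contexts of level $j-1$. The list has length $\chi^{O(1)}$.

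Write $\nu=\pi(\cdot\mid\sigma_E=\alpha)$. Let $\zeta$, $\rho$ and $\tau$ denote configurations on $Q$, $\Gamma$ and $V\setminus Q^+$. No cell of $\Gamma$ is a neighbor of a cell of $Q$. Hence $W_1$ depends only on $\zeta$, and $W_2$ only on $\rho$. With $\eta=(b+4)^2\varepsilon_{j-1}$, Lemma 8 gives
$$\nu(W_1\mid\rho)=e^{\pm\eta},\qquad\nu(W_2\mid\zeta,\tau)=e^{\pm\eta},\qquad\nu(W_3\mid\zeta,\rho)=e^{\pm\eta}.\tag{4}$$

*The new rule.* For all $\zeta$ and $\rho$ with $W_1(\zeta)>0$ and $W_2(\rho)>0$, compute
$$Y(\zeta,\rho)=\sum_{\sigma_\Phi}W_3\,H_{Q\cup\Phi},\qquad\hat\nu(\zeta\mid\rho)=\frac{Y(\zeta,\rho)}{\sum_{\zeta'}W_1(\zeta')\,Y(\zeta',\rho)}.$$
Every vertex outside $Q\cup\Phi$ that is adjacent to it lies in $\Gamma\cup E$. So the third relation in (4) gives $Y=e^{\pm\eta}Z(\rho)\,\nu(\zeta\mid\rho)$, with a normalizing constant $Z(\rho)$. The first relation then gives
$$\hat\nu(\zeta\mid\rho)=e^{\pm3\eta}\,\nu(\zeta\mid\rho).$$

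Fix one of these configurations $\rho$, call it $\rho_0$, and put
$$p(\zeta)=W_1(\zeta)\,\hat\nu(\zeta\mid\rho_0),\qquad K(\zeta,\rho)=\frac{\hat\nu(\zeta\mid\rho)}{\hat\nu(\zeta\mid\rho_0)}=e^{\pm6\eta}\,\frac{\kappa(\zeta,\rho)}{\kappa(\zeta,\rho_0)}.$$
Here $\kappa$ is the matrix of Section 4 for $A=Q$ and $B=\Gamma$. The vector $p$ is a probability vector, and all entries of $pK$ equal one.

By Proposition 5, both $\kappa$ and $1/\kappa$ are bounded by an absolute constant, and hence so is $K$. Rescaling rows does not increase the rank. So by Proposition 6, $K$ is entrywise within $\delta=C\eta$ of a matrix of rank $e^{O(\sqrt{\log N})}$. Take $x$ from Lemma 7 and define
$$w(\zeta)=\frac{x(\zeta)}{\hat\nu(\zeta\mid\rho_0)}\quad\text{if }W_1(\zeta)>0,\qquad w(\zeta)=0\quad\text{otherwise.}$$
Every node of $w$ has $W_1>0$, which maintains (3).

*Accuracy.* Whenever $W_2(\rho)>0$ we have $|\sum_\zeta w(\zeta)\hat\nu(\zeta\mid\rho)-1|\le\delta$, and so $\nu(w\mid\rho)=e^{\pm(3\eta+2\delta)}$. The Markov property and two uses of the second relation in (4) give, for every $\tau$,
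$$\nu(w\mid\tau)=e^{\pm\eta}\,\nu(wW_2\mid\tau)=e^{\pm\eta}\,\nu\bigl(\nu(w\mid\sigma_\Gamma)\,W_2\bigm|\tau\bigr)=e^{\pm(5\eta+2\delta)}.$$
Choose $C_2$ such that $5\eta+2\delta\le C_2\varepsilon_{j-1}$. This also ensures $\delta\le1/2$, and $w$ is an $\varepsilon_j$-rule.

*Number of nodes.* The matrix $K$ has $\chi^{O(1)}$ columns. In Lemma 7 we have $s\le e^{C_3\sqrt{\log N}}$, where $C_3$ does not depend on $\chi$. So $w$ has $O(s^3\log\chi)$ nodes. This is at most $\chi=e^{C\sqrt{\log N}}$ if $C$ is large enough.

*Running time.* Delete from $(S,Q)$ all squares from which no chain leads to $Q$. The remaining squares keep their contexts, and they lie within 96 squares of $Q$. So for each $Q$ it suffices to go through $O(1)$ schedules, with $\chi^{O(1)}$ choices of nodes for each. We do this for all $Q$ together, in order of increasing length of the schedule. A context that recurs keeps its rule.

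Nodes are never written out spin by spin. A node of level $j$ is stored as the list of the names of its at most $b^2$ nodes of level $j-1$, and equal lists get equal names. For each node of a square we store the product of the Boltzmann factors inside it. For each pair of nodes of neighboring squares we store the product of the factors between them. Each of these numbers is a product of $O(1)$ numbers from the level below, and so is each value of $H_{Q\cup\Phi}$. Hence one square costs $\chi^{O(1)}$, which proves the general bound.

In a homogeneous model, we identify two contexts if a translation in $b^j\mathbb Z^2$ maps one to the other, together with $V$ and $h$ on the surrounding $5\times5$ block of squares. Identified contexts get the same rule. This is consistent, because (1) and the construction are invariant under such translations. (The standard order of the cells is preserved since $4$ divides $b$.) On each level, the surroundings of a square, up to a distance of 100 squares, are of only $O(1)$ kinds. We treat one square of each kind, in total time $J\chi^{O(1)}$. ∎

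## 6. Sampling up to the critical point

Let $S_j$ be the schedule of all squares of level $j$ in standard order. The measure $\pi W_{S_J}$ has at most $\chi$ atoms, while $\pi W_{S_0}=\pi$. We pass from the first measure to the second by local steps.

For $j\ge1$ and an initial segment $P$ of $S_j$, let $T(P)$ consist of $P$, followed by all cells outside $P$ in standard order. Then $T(S_j)=S_j$ and $T(\emptyset)=S_{j-1}$. Remove the last square of $P$ again and again, for $j=J,\dots,1$. This gives schedules $T_0=S_J,T_1,\dots,T_n=S_0$ with $n\le N$.

Consider the step from $T_{i-1}=T(P,Q)$ to $T_i=T(P)$. Among the cells outside $P$, in standard order, let $R$ consist of those that lie in $Q^+$ or are reached by a chain that starts there. All of them lie within 15 cells of $Q^+$. If a cell of $R$ has a neighbor outside $P\cup R$, then that neighbor comes earlier in the standard order. Moreover, no cell outside $P\cup R$ touches $Q$. It follows that
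$$W_{T_{i-1}}=W^\circ W^-,\qquad W_{T_i}=W^\circ W^+,\tag{5}$$
where $W^\circ$ depends only on the spins outside $R$, and
$$W^-=W_{(Q,\,R\setminus Q)\,|\,V\setminus R},\qquad W^+=W_{R\,|\,V\setminus R}.$$
Here $R$ and $R\setminus Q$ are schedules of cells in standard order. Define the following functions of the spins outside $R$:
$$Z^\pm=\sum_{\sigma_R}H_RW^\pm,\qquad\gamma_i=Z^+/Z^-.$$
Since $R$ has $O(1)$ cells, Lemma 8 gives $\gamma_i=e^{\pm C\varepsilon}$.

Let $X_0$ have law proportional to $\pi W_{T_0}$. *Step $i$* produces $X_i$ from $X_{i-1}$ by resampling the spins in $R$ with probabilities $H_RW^+/Z^+$. Put
$$\gamma=\prod_{i=1}^n\gamma_i(X_{i-1}).$$
We fix the constant $c$ in $\varepsilon=cN^{-2}$ so small that $|\gamma-1|\le1/N$ always holds.

**Algorithm 1** (local sampling for $\beta\le\beta_c$).

1. Compute the rules of Proposition 9 and tables for the steps.
2. Draw $u$ uniformly from $[0,1+1/N]$. Give $X_0$ and each step fresh random numbers, which are generated when first used.
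3. If $u>1-1/N$, carry out all steps and compute $\gamma$. If then $u>\gamma$, return to line 2.
4. Answer a query $v$ with $X_n(v)$. Carry out only the steps on which this spin depends, and store their results.

**Proposition 10.** *Algorithm 1 is an exact local sampler for $\pi$. Line 1 obeys the time bounds of Proposition 9. After it, $k\le N$ queries take expected time $O(k\log(2N/k))$.*

*Proof.* We claim that
$$\mathbb E\Bigl[\mathbf 1(X_i=\sigma)\prod_{t\le i}\gamma_t(X_{t-1})\Bigr]=\frac{\pi(\sigma)\,W_{T_i}(\sigma)}{\pi(W_{T_0})}.$$
This is clear for $i=0$. For the induction, fix the spins outside $R$. By (5), the right sides for $i-1$ and $i$ are $\lambda H_RW^-$ and $\lambda H_RW^+$, with the same number $\lambda$. Summing over the old spins in $R$, we find that the left side for $i$ equals
$$\lambda Z^-\cdot\gamma_i\cdot H_RW^+/Z^+=\lambda H_RW^+.$$
This proves the claim. For $i=n$ it shows that $X_n$, conditioned on $u\le\gamma$, has law $\pi$. The algorithm accepts exactly on this event, because $u\le1-1/N$ implies $u\le\gamma$. This holds for every outcome of line 1.

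During the steps of level $j$, the state consists of one name for each cell. At the start of the level, this name is read from the list stored for the square that contains the cell. A step reads the names of the $O(1)$ cells adjacent to $R$ and writes names for the cells of $R$.

We always have $W_{T_{i-1}}(X_{i-1})>0$. Let $D$ be the schedule of the cells outside $P\cup R$ in standard order. By (2), the schedules $(P',D,R)$ and $(P',Q',D,R\setminus Q)$ have depth at most 96, and $(P,Q)$ has depth at most 16. Together with (3), this shows that the sums $Z^\pm$ involve only needed contexts. They therefore have $\chi^{O(1)}$ nonzero terms.

In line 1 we go through all $\chi^{O(1)}$ tuples of input names, and skip those that lead to a context without a constructed rule. For each remaining tuple we store $\gamma_i$ and an alias table [De] for the output. We also store an alias table for $X_0$. After this, a step takes time $O(1)$. In a homogeneous model the tables depend only on the color and the surroundings of $Q$, so there are $O(1)$ kinds of steps on each level. This proves the claim about line 1. Line 3 costs $O(N)$ with probability at most $2/N$, so lines 2 and 3 take expected time $O(1)$.

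The step at $Q$ reads and writes only within 16 cells of $Q^+$. For two squares of the same color, the sets $Q^+$ are at least 100 cells apart, so their steps do not interact. Each input of a step of level $j$ comes from $X_0$, from a nearby earlier step of level $j$ and another color, or from a nearby step of level $j+1$. Its origin can be located in time $O(1)$.

Follow these dependencies back from a vertex $v$. Any path uses at most 16 steps of each level $j$, and each of them moves it by $O(b^j)$. So $X_n(v)$ depends only on steps of level $j$ within distance $O(b^j)$ of $v$, and there are $O(1)$ of these. For any $k$ queries, the number of steps carried out is therefore at most
$$C\sum_{j=1}^J\min\{k,\,4^{-j}N\}=O\bigl(k\log(2N/k)\bigr).\qquad∎$$

## 7. Sampling at low temperatures

Fix $\beta>\beta_c$. Duality gives local access to an RC state $\omega$. To read off a spin, however, we must know whether two large clusters are the same. They almost always are, but an exact sampler has to account for the exceptions without searching for them.

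For a set $A$ of vertices of $G_{L-1}$, let $\mu_A$ be the RC measure at $\beta^*$ on the subgraph of $G_L^*$ induced by $A\cup\{v^*\}$. Missing edges count as closed. We write $\mu$ if $A$ contains all vertices. A *piece* is a connected component of the open graph after $v^*$ is deleted. Suppose that we reveal some pieces, with union $D$, and all edges incident to $D$. Then the remaining edges have law $\mu_{A\setminus D}$.

Planar Ising partition functions without field can be computed in polynomial time [Fi], and planarity survives the deletion and contraction of edges. So under $\mu_A$ we can compute the probability of any prescribed edge states, and sample exactly given such states, in time polynomial in $|A|$.

Put $\theta=N^{-d}$, where $d$ is a large absolute constant. Choose $a=\lceil c_\beta\log N\rceil$ so large that the following holds.

(∗) *Under $\mu_A$, given the states of any edges that have no endpoint within distance $2a$ of a vertex $x$, the piece of $x$ reaches distance $a$ from $x$ with probability at most $\theta/N$.*

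This follows from monotonicity and Theorem 3, applied to a square of side $2a+1$ in $G_{L-1}$ that contains all vertices within distance $a$ of $x$. If no such square fits, then $N$ is bounded in terms of $\beta$ and we sample directly.

Let $m=\lceil\log_2(N/\theta)\rceil$ and $r=4am$. Call a piece *large* if its diameter is at least $r$. Call a state *bad* if it has a large piece, and *good* otherwise.

**Lemma 11.** *There is a procedure $\mathrm{Rare}(A)$, with expected time $O(dN^C)$, that returns each bad state $\xi$ with probability $\mu_A(\xi)/\theta$ and otherwise returns nothing.*

*Proof.* Choose $v\in A$ uniformly. In stage $i=1,\dots,m$ we reveal the edges of $G_{L-1}$ with both endpoints within distance $4ai$ of $v$. The stage *succeeds* if the piece of $v$ reaches distance $4ai$. Apply (∗) to the vertices at distance $4ai-a$ from $v$. It shows that, given the earlier stages, the probability $t$ of success is at most $\theta\le1/4$.

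We can flip a coin with bias $t$ by sampling the stage. For $t\le1/4$, a Bernoulli factory [Hu] produces a coin with bias $2t$ from an expected $O(1)$ such flips. If this coin shows tails, we stop and return nothing. Otherwise we sample the stage afresh until it succeeds. The expected number of these trials is at most $2t\cdot t^{-1}=2$. After stage $m$ we sample the remaining edges.

Given $v$, each state $\xi$ in which the piece of $v$ reaches distance $r$ is produced with probability $2^m\mu_A(\xi)$. Let $n(\xi)$ be the number of vertices with this property, so that $n(\xi)\ge1$ exactly for bad states. As in the Karp–Luby method [KL], we keep $\xi$ with probability $|A|/(2^m\theta\,n(\xi))\le1$. ∎

Next we define a local proposal for good states. Divide $G_{L-1}$ into blocks of side $10r$, color them as in Section 5, and treat them in standard order. At a block $B$, let $A$ be the set of unrevealed vertices, and let $A_B$ consist of those within distance $3r$ of $B$. Sample from $\mu_{A_B}$ until no large piece meets $B$. By (∗), a trial succeeds with probability $g_B\ge1-\theta$. Reveal the pieces that meet $B$, with union $D$, and the states $x_B$ of the edges incident to $D$. Discard the rest of the sample.

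Each good state $\xi$ comes from exactly one sequence $(x_B)$, and $\mu(\xi)=\prod_B\mu_A(x_B)$. So the law $q$ of the proposal satisfies
$$\frac{\mu(\xi)}{q(\xi)}=\prod_Bg_B\lambda_B,\qquad\text{where }\lambda_B=\frac{\mu_A(x_B)}{\mu_{A_B}(x_B)}.\tag{6}$$

We claim that $1-\theta\le\lambda_B\le1$. Let $\mathcal F$ be the event that all edges incident to $A\setminus A_B$ are closed, and let $\mathcal D$ be the same event for $D$. Then $\mu_{A_B}=\mu_A(\cdot\mid\mathcal F)$ and $\mu_A(\mathcal F\mid x_B)=\mu_A(\mathcal F\mid\mathcal D)$. Bayes' formula gives
$$\lambda_B=\mu_A(\mathcal D)/\mu_{A_B}(\mathcal D),$$
which is at most one by monotonicity. For the lower bound, reveal under $\mu_A$ the pieces that meet $A\setminus A_B$. By (∗), they avoid $D$ with probability at least $1-\theta$. In that case the rest has law $\mu_{A'}$ with $D\subseteq A'\subseteq A_B$, and $\mu_{A'}(\mathcal D)\ge\mu_{A_B}(\mathcal D)$. This proves the claim.

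**Algorithm 2** (local sampling for $\beta>\beta_c$).

1. With probability $\theta$, run Rare on the whole vertex set. If it returns a state, take this state as $\omega^*$, compute all spins from $\omega$, and answer the queries from them. Otherwise continue.
2. Start a fresh proposal, but do not evaluate it. Give each block two alarms, which ring independently with probability $\theta$ each.
3. If some alarm rings, evaluate the whole proposal. For a first alarm at $B$, reject with probability $(1-\lambda_B)/\theta$. For a second alarm at $B$, reject if $\mathrm{Rare}(A_B)$ returns a state in which a large piece meets $B$. After a rejection return to line 2.
4. Take the proposal as $\omega^*$. For a query $v$, explore the cluster of $v$ in $\omega$ up to distance $r+1$. If its diameter exceeds $r$, answer with one global random spin. Otherwise answer with an independent random spin attached to the lexicographically first vertex of the cluster.

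**Proposition 12.** *Algorithm 2 is an exact local sampler for $\pi_\beta$. It answers $k$ queries in expected time at most $c_\beta k(\log N)^C$.*

*Proof.* Line 1 produces each bad state with its probability under $\mu$. Line 3 accepts with probability $\prod_Bg_B\lambda_B$. By (6), the accepted proposal has law $\mu(\cdot\mid\text{good})$. Hence $\omega^*\sim\mu$, and $\omega$ is an RC state by Proposition 4.

Let $\omega^*$ be good. Then every strip of $r+2$ consecutive rows of $G_L$ has an open left-right crossing in $\omega$, since otherwise a dual path across the strip would give a large piece. In the same way, every strip of $r+2$ columns has a top-bottom crossing. Horizontal and vertical crossings intersect, so they all lie in one cluster. A cluster of diameter greater than $r$ traverses one of these strips and meets its crossing. So there is at most one such cluster, and line 4 gives the clusters independent uniform spins.

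The computations in lines 1 and 3 take place with probability $O(N\theta)$, and then take expected time $O(dN^C)$. For large $d$ they contribute $O(1)$. A query needs the outcomes of $O(1)$ blocks. Each of these depends only on nearby blocks of earlier colors, so $O(1)$ blocks are evaluated in all. A block costs expected time $r^{O(1)}\le c_\beta(\log N)^C$. ∎

## 8. Local sampling at all temperatures

**Theorem 13.** *Let $N=L^2\ge9$. For every $\beta\ge0$ there is an exact local sampler for $\pi_\beta$ that answers any $1\le k\le N$ queries in expected time, preprocessing included, at most*

- $e^{C\sqrt{\log N}}+C\,k\log(2N/k)$ *for $\beta\le\beta_c$,*
- $c_\beta\,k\,(\log N)^C$ *for $\beta>\beta_c$.*

*Moreover, statements (a) and (b) of Section 1 hold.*

*Proof.* The first bound and (b) follow from Propositions 9 and 10. The second bound is Proposition 12.

For (a), let first $\beta\le\beta_c$. An edge of the RC state is determined by two spins and one independent coin, so Algorithm 1 gives the claimed bound. For $\beta>\beta_c$, run Algorithm 1 on $G_{L-1}$ at $\beta^*$ with plus boundary condition, which is a homogeneous model. By Proposition 4, an edge of $\omega$ is again determined by at most two spins and one coin.

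Since $e^{C\sqrt{\log N}}=O(N)$, all edges together take expected time $O(N)$. Finding the clusters and assigning their spins takes another $O(N)$ operations. No constant in this argument depends on $\beta$. ∎

**Remark 14.** Sections 5 and 6 use only that $\pi$ is a positive nearest neighbor spin system which satisfies Proposition 5 after conditioning on arbitrary spins. They do not use the exact solvability of the model, which is why external fields are allowed. Proposition 5 fails for $\beta>\beta_c$. We do not know whether single spins, like RC edges, can be sampled exactly in time $N^{o(1)}$ uniformly as $\beta\downarrow\beta_c$.
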